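\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Blind dynamical phase retrieval]{Blind dynamical phase retrieval: recovering a graph from the modulus of one Schr\"odinger wave}
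\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_Q=\Delta_G+Q$ be a Schr\"odinger operator on a connected graph with $n\geq3$ vertices. We ask whether the moduli
\[
|e^{-itH_Q}u_0(j)|,\qquad 0\le t\le T,
\]
of one solution determine $G$, $Q$ and $u_0$ when all three are unknown and only $n$ is given. One cannot detect a global phase, a constant added to $Q$, or a reflection that exists on bipartite graphs.

For every $G$, almost every $Q$ and every state containing all the eigenmodes, we prove that the data at \emph{any two vertices} determine the whole triple, up to these ambiguities and the names of the other vertices. One vertex is not enough. When all vertices are observed, every state with at least three modes suffices, and two modes may not. Finally, for \emph{every} potential, including $Q=0$, the data at all vertices determine the triple for almost every state.
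\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval, the linear measurements whose moduli are recorded are normally known. When they are generated by a quantum evolution, this amounts to knowing the Hamiltonian. We remove that assumption for a particle on a finite graph. An observer records, as a function of time, the probability of finding the particle at certain vertices. The observer knows neither the edges, nor the potential, nor how the particle was prepared. We show that all three can typically be recovered, and that two vertices are enough.

\subsection{Background and motivation}

Jaming and Mayeli \cite{JM} introduced the Schr\"odinger--Pauli problem on finite graphs. They proved that, on a known connected graph with a known generic potential, every state is determined up to a phase by the moduli of its evolution at all vertices. For a known potential on the real line, uniqueness is due to Pineau, Ramos and Taylor \cite{PRT}. The closest work with an unknown operator is that of Beinert and Hasannasab \cite{BH}. They recover a signal and the eigenvalues of a matrix from phaseless dynamical samples, assuming that the eigenvectors are known and that the spectrum is collision-free.

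Recovering a potential from a time-dependent density is the subject of the Runge--Gross theorem \cite{RG}. In its lattice version, due to Farzanehpour and Tokatly \cite{FT}, the lattice and the initial state are given and every site is observed. In the continuum, Maitra and Burke \cite{MB} argued that the initial state of a single electron need not be given. On a lattice, uniqueness can fail even when it is given \cite{Ve}.

Inverse problems on graphs with few sensors usually involve a geometric hypothesis. Burgarth and Maruyama \cite{BM} and Moradifam and Waite \cite{MW} recover coefficients on a known graph from a zero forcing set of vertices, and such a set may have to contain all vertices but one. Bl{\aa}sten \emph{et al.} \cite{BILL} recover the graph from boundary spectral data, under conditions on the distances to the boundary. These works allow unknown weights, which we do not, but they use measurements with phase. Recovery of a graph from the probabilities of a quantum walk has been studied numerically in \cite{BG}.

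\subsection{Problem setting}

All graphs are simple and have vertex set $V=\{1,\ldots,n\}$, $n\ge2$. If $G$ has adjacency matrix $A$ and $Q\in\R^V$, we write
\[
H=H_Q=\Delta_G+Q=\diag(W)-A,\qquad W_j=\deg(j)+Q(j).
\]
For $u_0\in\C^V$, let $u(t)=e^{-itH}u_0$, with coordinates $u_j(t)$, $j\in V$. The \emph{number of modes} of $u_0$ is the number of eigenspaces of $H$ on which it has a nonzero projection. We write $\T$ for the unit circle and $(\delta_j)$ for the standard basis of $\C^V$.

A second triple $(G',Q',v_0)$ gives rise in the same way to $A',W',H'$ and $v(t)$. We call it a \emph{partner of $(G,Q,u_0)$ on $O\subset V$} if
\[
|v_j(t)|=|u_j(t)|,\qquad j\in O,\quad 0\le t\le T .
\]
By analyticity the equality then holds for all real $t$, so the value of $T>0$ plays no role. We call the partner \emph{trivial} if $G'=G$ and, for some $\nu\in\R$ and $c\in\T$, one of the following holds:
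\begin{itemize}
\item[(T1)] $W'=W+\nu$ and $v_0=cu_0$;
\item[(T2)] $G$ is bipartite, $W'=\nu-W$ and $v_0=c\,\sigma\overline{u_0}$, where $\sigma$ equals $1$ on one vertex class and $-1$ on the other.
\end{itemize}
The second case does give a partner, since $\sigma A\sigma=-A$ implies $v(t)=ce^{-i\nu t}\sigma\overline{u(t)}$.

\begin{problem}[Blind Schr\"odinger--Pauli problem]
For which triples $(G,Q,u_0)$ and which sets $O$ is every partner on $O$ trivial, after a relabeling of its vertices outside $O$?
\end{problem}

Nothing is assumed about the partner: $G'$ may be disconnected, and $Q'$ and $v_0$ are arbitrary.

\subsection{Main results}

Call $Q$ \emph{generic} if its entries are algebraically independent over $\Q$. Almost every potential is generic. Our main result is the following.

\begin{theorem}\label{thm:two}
Let $G$ be connected, $n\ge3$, and let $Q$ be generic. Assume that $u_0$ has $n$ modes, and let $a\ne b$ be any two vertices. Then every partner of $(G,Q,u_0)$ on $\{a,b\}$ is trivial after a relabeling of its vertices outside $\{a,b\}$.
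\end{theorem}

The hypothesis on $u_0$ holds for almost every state, and for every $\delta_j$. In contrast, for generic potentials with widely separated entries, the data at one vertex are compatible with every connected graph on $V$ (Section~\ref{sec:one}).

The idea is that two operators with the same data at one generic potential must belong to an algebraic family of such pairs. Within this family we move to large potentials and bring the energy level of a hidden vertex $j$ close to that of $a$. The two levels repel each other, and a monodromy argument shows that their smallest gap is the same for both graphs. The first two terms in the expansion of this gap list the neighbors of $j$ that are no farther from $a$ than $j$ is.

If all vertices are observed, most of the spectrum may be absent from the state.

\begin{theorem}\label{thm:three}
Let $G$ be connected and let $Q$ be generic. If $u_0$ has at least three modes, then every partner of $(G,Q,u_0)$ on $V$ is trivial.
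\end{theorem}

Three cannot be replaced by two (Section~\ref{sec:twomodes}). Our last result makes no assumption on the potential. In particular, it allows multiple eigenvalues and arbitrary resonances.

\begin{theorem}\label{thm:all}
Let $G$ be connected and let $Q\in\R^V$ be arbitrary. For almost every $u_0\in\C^V$, every partner of $(G,Q,u_0)$ on $V$ is trivial.
\end{theorem}

\begin{remark}
The potentials for which the conclusion of Theorem~\ref{thm:two} or \ref{thm:three} fails lie in a proper real algebraic set, and so do the exceptional states in Theorem~\ref{thm:all}. Indeed, $|u_j|^2-|v_j|^2$ has at most $2n^2$ frequencies, so it vanishes if and only if its derivatives of order less than $2n^2$ vanish at $0$. Also, the number of modes is the rank of $(u_0,Hu_0,\ldots,H^{n-1}u_0)$. By the Tarski--Seidenberg theorem the exceptional sets are semialgebraic, and they have measure zero.
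\end{remark}

\begin{remark}
Restricting Theorem~\ref{thm:all} to $G'=G$ and $Q'=Q=0$ answers a question in \cite[Section 5]{JM}: on a connected graph, $\Delta_G$ does phase retrieval for almost every state if and only if $G$ is not a regular bipartite graph.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:sums} describes the exponential sums with a given modulus. Section~\ref{sec:generic} studies large potentials and then proves Theorems~\ref{thm:two} and \ref{thm:three}. Theorem~\ref{thm:all} needs a different method and is proved in Section~\ref{sec:all}. Section~\ref{sec:obs} contains the counterexamples, and Section~\ref{sec:end} lists open questions.

\section{Exponential sums with the same modulus}\label{sec:sums}

For $\Omega\subset\R$, let $\cE(\Omega)$ be the complex span of the functions $e^{-i\lambda t}$, $\lambda\in\Omega$. The $\lambda$'s that occur in such a sum are its \emph{frequencies}. If $\Gamma$ is a finitely generated subgroup of $\R$, then $\cE(\Gamma)$ is a ring of Laurent polynomials. It has unique factorization, and its units are the sums with one term. The first lemma is a form of the Rosenblatt--Seymour theorem on homometric sets \cite{RS}.

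\begin{lemma}\label{lem:factor}
Let $\Omega$ be a $\Q$-subspace of $\R$, let $0\ne f\in\cE(\Omega)$, and let $F\in\cE(\R)$ satisfy $|F|=|f|$. Then there are $g,h\in\cE(\Omega)$, $c\in\T$ and $\mu\in\R$ with
\[
f=gh,\qquad F=ce^{-i\mu t}g\overline h .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be generated by the frequencies of $f$ and $F$. Write $f=gh$ and $F=gk$ with $h,k$ coprime in $\cE(\Gamma)$. Since $h\overline h=k\overline k$, we have $k\mid\overline h$ and $h\mid\overline k$. Thus $k/\overline h$ is a unit, necessarily of modulus one.

Grade $\cE(\Gamma)$ by the free abelian group $\Gamma/(\Gamma\cap\Omega)$, ordered lexicographically. As $f$ is homogeneous of degree zero, comparison of the highest and lowest components in $f=gh$ shows that $g$ and $h$ are homogeneous. Moving a unit from one to the other makes both of degree zero.
\end{proof}

For $\kappa=\pm1$, let $F^\kappa$ denote $F$ if $\kappa=1$ and $\overline F$ if $\kappa=-1$. Note that $v^\kappa$ solves the Schr\"odinger equation with the matrix $\kappa H'$.

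\begin{corollary}\label{cor:irred}
Assume that the set $\Lambda$ of frequencies of $f$ is linearly independent over $\Q$ and that $|\Lambda|\ge3$. If $F\in\cE(\R)$ and $|F|=|f|$, then $F^\kappa=ce^{-i\nu t}f$ for some $\kappa=\pm1$, $\nu\in\R$ and $c\in\T$. The set $\kappa(\Lambda+\nu)$ of frequencies of $F$ determines $\kappa$ and $\nu$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:factor} to the $\Q$-span of $\Lambda$. For some $N$, the factors $g,h$ are Laurent polynomials in the independent variables $z_\lambda=e^{-i\lambda t/N}$, $\lambda\in\Lambda$. The polynomial $f=\sum c_\lambda z_\lambda^N$ is irreducible, since it defines a smooth projective hypersurface of positive dimension. Hence $g$ or $h$ is a unit.

If $\Lambda$ were a translate of $-\Lambda$, then $\min\Lambda+\max\Lambda$ would be the sum of two other, possibly equal, elements of $\Lambda$. This is excluded, which gives the last assertion.
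\end{proof}

Each of the three proofs will end with the following observation. We identify a vector $c$ with multiplication by $c$.

\begin{lemma}\label{lem:gauge}
Let $G$ be connected. If $\kappa H'=c(H+\nu)c^{-1}$ and $v_0^\kappa=cu_0$ for some $\kappa=\pm1$, $\nu\in\R$ and $c\in\T^V$, then $(G',Q',v_0)$ is a trivial partner.
\end{lemma}

\begin{proof}
We have $\kappa W'=W+\nu$ and $\kappa A'_{jk}c_k=A_{jk}c_j$. Thus $A'=A$, and $c_k=\kappa c_j$ along every edge. This is (T1) if $\kappa=1$ and (T2) if $\kappa=-1$.
\end{proof}

\section{Generic potentials}\label{sec:generic}

Throughout this section $n\ge3$.

\subsection{Large potentials and avoided crossings}

Let $B$ be $\kappa$ times the adjacency matrix of a connected graph, where $\kappa=\pm1$. For $w\in\C^V$, put $H_B(w)=\diag(w)-B$ and let $\chi_B(w)$ be its characteristic polynomial. Consider
\[
\Sigma_B=\Bigl\{(w,\lambda)\in\C^V\times\C^V:\ \chi_B(w)=\prod_k(X-\lambda_k)\Bigr\}.
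\]
By Gershgorin's theorem, at each point of $\Sigma_B$ there is a permutation $\pi$ such that
\begin{equation}\label{eq:gersh}
|w_j-\lambda_{\pi(j)}|\le2n^2,\qquad j\in V.
\end{equation}
So the projection $(w,\lambda)\mapsto\lambda$ is proper. Its fibers are compact affine varieties, hence finite.

Call $(w,\lambda)$ \emph{regular} if the differential of $\chi_B$ at $w$ is invertible. The regular points form a complex manifold on which $\lambda$ is a local coordinate. An irreducible $n$-dimensional subvariety of $\Sigma_B$ projects onto $\C^V$, and it meets this manifold in an open and closed subset. Therefore \emph{a path of regular points that starts in such a subvariety stays in it}.

Let $r(\lambda)=\min_{k\ne l}|\lambda_k-\lambda_l|$ and $\cR=\{\lambda\in\C^V:r(\lambda)>R\}$. This set is connected, because any path on which $r>0$ can be dilated into $\cR$. The next lemma is the asymptotic form of a classical fact on the additive inverse eigenvalue problem; see \cite{Fr}.

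\begin{lemma}\label{lem:sheets}
If $R$ is large enough in terms of $n$, the part of $\Sigma_B$ over $\cR$ is the disjoint union of the graphs of $n!$ holomorphic maps $w^\pi$, indexed by the permutations of $V$. These sheets consist of regular points, and $w^\pi_j(\lambda)=\lambda_{\pi(j)}+O(1/r(\lambda))$.
\end{lemma}

\begin{proof}
For bounded $\eta\in\C^V$, expansion of the determinant gives
\[
\frac{\det(H_B(\lambda+\eta)-\lambda_k)}{\prod_{l\ne k}(\lambda_l-\lambda_k)}=\eta_k+O(1/r(\lambda)),\qquad k\in V.
\]
By Cauchy's estimates, the derivatives of the error in $\eta$ obey the same bound. The contraction principle shows that these $n$ functions have exactly one common zero with $\max|\eta_k|\le2n^2$. It is nondegenerate, holomorphic in $\lambda$, and $O(1/r(\lambda))$. This gives $w^{\id}$. Permuting $\lambda$ gives the other sheets, and by \eqref{eq:gersh} there are no further points.
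\end{proof}

Fix such an $R\ge10n^2$. We now determine where two sheets meet. For vertices $a\ne j$, define a polynomial in the variables $x_m$, $m\ne a,j$, by
\[
\tau_\ell(x)=\sum_{\gamma}\ \prod_{m\in\gamma\setminus\{a,j\}}x_m,
\]
where $\gamma$ runs over the paths of length $\ell$ from $a$ to $j$.

\begin{lemma}[Avoided crossing]\label{lem:cross}
Let $J=\{a,j\}$ and $d=\dist(a,j)\geq1$. Fix distinct numbers $x_m>0$, $m\notin J$, and put
\[
\lambda_a=\zeta,\qquad\lambda_j=-\zeta,\qquad\lambda_m=(\eps x_m)^{-1}\quad(m\notin J).
\]
For small $\eps>0$ there is a positive number
\begin{equation}\label{eq:gap}
\zeta_*=\eps^{d-1}\bigl(\tau_d(x)+\kappa\eps\,\tau_{d+1}(x)+O(\eps^2)\bigr)
\end{equation}
with the following property. Any loop in $\{|\zeta|\le R\}\setminus\{\pm\zeta_*\}$ based at $R$ lifts to a path of regular points starting on the sheet $w^{\id}$. The lift ends on $w^{\id}$ if the sum of the winding numbers about $\pm\zeta_*$ is even, and on $w^{(a\,j)}$ if it is odd.
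\end{lemma}

\begin{proof}
\noindent{\bf Step 1.} \emph{Reduction to a double cover.}
For $|z|\le4R$, we look for $w$ of the form
\[
w_a=\eta_0+z/2,\qquad w_j=\eta_0-z/2,\qquad w_m=\lambda_m+\eta_m\quad(m\notin J)
\]
such that
\begin{equation}\label{eq:ift}
2\eta_0+\sum_{m\notin J}\eta_m=0,\qquad \eps^{n-1}\det(H_B(w)-\lambda_m)=0\quad(m\notin J).
\end{equation}
Multiplying every row but the $m$-th by $\eps$, we see that the last expression is a polynomial in $(\eps,z,\eta)$ which at $\eps=0$ is a nonzero constant times $\eta_m$. The implicit function theorem gives a solution $\eta=O(\eps)$, holomorphic in $z$ and real for real $z$. The first equation fixes the trace, so
\[
\chi_B(w(z))=(X^2-q(z))\prod_{m\notin J}(X-\lambda_m),\qquad q(z)=z^2/4+B_{aj}^2+O(\eps).
\]
The estimate for $q$ follows by setting $X=0$. A vector killed by the differential of $\chi_B$ at $w(z)$ is tangent to the smooth curve \eqref{eq:ift}. Hence $w(z)$ gives a regular point whenever $dq/dz\ne0$.

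By Rouch\'e's theorem, in $|z|<3R$ the function $q$ takes each value of modulus at most $R^2$ twice and has exactly one critical point. This point is real, and the critical value $q_*$ is the minimum of $q$ on $[-3R,3R]$. The two solutions of $q(z)=R^2$ are within distance $1$ of $2R$ and $-2R$, so they lie on $w^{\id}$ and $w^{(a\,j)}$. They are exchanged when $\zeta^2$ winds an odd number of times about $q_*$. It remains to prove \eqref{eq:gap} for $\zeta_*=\sqrt{q_*}$.

\smallskip
\noindent{\bf Step 2.} \emph{The smallest gap.}
Let $z\in[-3R,3R]$. The matrix $K=H_B(w(z))$ is real symmetric, and its eigenvalues in $[-2R,2R]$ are $\pm\sqrt{q(z)}$. For $s$ in this interval, the Schur complement
\[
F(s)=K_{JJ}-s-K_{JJ^c}(K_{J^cJ^c}-s)^{-1}K_{J^cJ}
\]
has the same nullity as $K-s$, and $dF/ds=-I+O(\eps^2)$. By Weyl's inequality, its eigenvalues $f_1\le f_2$ have difference quotients $-1+O(\eps^2)$. They must therefore vanish at $-\sqrt{q(z)}$ and $\sqrt{q(z)}$ respectively, and
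\[
2\sqrt{q(z)}\,(1+O(\eps^2))=f_2(0)-f_1(0)=\sqrt{(F_{aa}(0)-F_{jj}(0))^2+4F_{aj}(0)^2}.
\]

The Neumann series writes $-F_{aj}(0)$ as a sum over the walks from $a$ to $j$ with interior vertices outside $J$. A walk of length $\ell$ contributes $\kappa^\ell\prod w_m^{-1}$, the product being over its interior vertices, and $w_m^{-1}=\eps x_m(1+O(\eps^2))$. Walks of length $d$ or $d+1$ are paths. Hence $|F_{aj}(0)|$ is given by the right-hand side of \eqref{eq:gap}, uniformly in $z$. Finally, $F_{aa}(0)-F_{jj}(0)=z+O(\eps)$ vanishes for some real $z$. Taking the minimum over $z$ proves \eqref{eq:gap}.
\end{proof}

\subsection{Algebraic relations at a generic potential}

A first consequence is that the eigenvalues of a generic $H_Q$ are algebraically interchangeable. For the related irreducibility of the characteristic polynomial, see \cite[Section 5]{Li}.

\begin{proposition}\label{prop:transfer}
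Let $G$ be connected and let $Q$ be generic. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $H$ in any order, with real eigenvectors $\phi_1,\ldots,\phi_n$.
\begin{enumerate}
\item A polynomial with rational coefficients that vanishes at $(W,\lambda)$ does so for every generic potential and every ordering of its eigenvalues.
\item The $\lambda_k$ are algebraically independent over $\Q$.
\item $\phi_k(j)\ne0$ for all $k,j$.
\item $\sum_{j\in S}\phi_k(j)\phi_l(j)\ne0$ whenever $k\ne l$ and $\emptyset\ne S\subsetneq V$.
\end{enumerate}
\end{proposition}

\begin{proof}
The smallest variety defined over $\overline\Q$ that contains $(W,\lambda)$ is an irreducible subvariety of $\Sigma_A$ of dimension $n$. It thus contains a sheet over $\cR$. Lemma~\ref{lem:cross}, applied with any numbering of the eigenvalues, joins any two sheets that differ by a transposition. So this variety is the Zariski closure of the union of all sheets. It does not depend on $Q$ or on the ordering, and it projects onto $\C^V$. This proves (1) and (2).

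The matrix $\Pi_k=\prod_{l\ne k}(H-\lambda_l)$ is polynomial in $(W,\lambda)$ and is a nonzero multiple of $\phi_k\phi_k^T$. By (1), if one eigenvector vanished at $j$, all would, which is impossible. Similarly, let $\one_S$ be the indicator of $S$. If $\Pi_k\one_S\Pi_l=0$ for one pair $k\ne l$, this holds for all such pairs. Then $\one_S$ commutes with $H$, contradicting connectedness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

Let $(G',Q',v_0)$ be a partner on $\{a,b\}$. We proceed in four steps.

\smallskip
\noindent{\bf Step 1.} \emph{An algebraic family of pairs of operators.}
By Proposition~\ref{prop:transfer}, Corollary~\ref{cor:irred} applies to $u_a$ and $u_b$. Both $v_a$ and $v_b$ then have $n$ frequencies, so both frequency sets equal the spectrum of $H'$. After adding a constant to $Q'$, we get one sign $\kappa$ and $c_a,c_b\in\T$ such that
\[
v_a^\kappa=c_au_a,\qquad v_b^\kappa=c_bu_b .
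\]
Put $B=\kappa A'$. Then $\kappa H'=H_B(\kappa W')$ has the eigenvalues $\lambda_k$, and none of its real eigenvectors $\phi_k'$ vanishes at $a$ or $b$. In particular, $G'$ is connected. Comparing the coefficients of $e^{-i\lambda_kt}$ gives
\begin{equation}\label{eq:ratio}
\phi'_k(a)\phi_k(b)=s\,\phi_k'(b)\phi_k(a),\qquad k=1,\ldots,n,
\end{equation}
where $s=c_a/c_b$. So $s$ is real, and $s=\pm1$.

Let $Z$ be the smallest variety defined over $\overline\Q$ containing the point $(W,\kappa W',\lambda)$. It is irreducible, and its points $(w,w',\lambda)$ satisfy $(w,\lambda)\in\Sigma_A$ and $(w',\lambda)\in\Sigma_B$. By Proposition~\ref{prop:transfer}(2), it has dimension $n$ and projects onto the $\lambda$-space. As before, a path along which both pairs are regular cannot leave $Z$. Over $\cR$, therefore, $Z$ is a nonempty union of sheets $(w^\pi(\lambda),w'^{\pi'}(\lambda),\lambda)$. We say that such a sheet \emph{matches} the vertex $j$ of $G$ with the vertex $j'$ of $G'$ if $\pi(j)=\pi'(j')$.

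In \eqref{eq:ratio}, we may replace the eigenvectors by arbitrary columns of $\Pi_k$ and of its analogue for $\kappa H'$. This gives polynomial equations with rational coefficients. Hence \eqref{eq:ratio} holds for the eigenvectors of $H_A(w)$ and $H_B(w')$ on every sheet of $Z$.

\smallskip
\noindent{\bf Step 2.} \emph{Every sheet of $Z$ matches $a$ with $a$ and $b$ with $b$.}
Fix a sheet. Renumber the eigenvalues and the vertices of $G'$ so that $\pi=\pi'=\id$, and let $a',b'$ be the new names of the observed vertices of $G'$. Put
\[
P_{kl}(x)=\sum_\gamma\prod_{m\in\gamma}x_m,
\]
where $\gamma$ runs over the shortest paths from $k$ to $l$ in $G$, endpoints included. In particular $P_{kk}=x_k$. Define $P'_{kl}$ in the same way for $G'$.

Fix $k$, and take $\lambda_k=0$ and $\lambda_m=(\eps x_m)^{-1}$ for $m\ne k$, with distinct $x_m>0$. Normalize $\phi_k(k)=\phi'_k(k)=1$. Solving the eigenvalue equations at the other vertices by a Neumann series, as in \cite[Section 3.1]{JM}, gives
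\[
\phi_k(l)=\eps^{\dist_G(k,l)}\Bigl(\frac{P_{kl}}{x_k}+O(\eps)\Bigr),\qquad
\phi'_k(l)=(\kappa\eps)^{\dist_{G'}(k,l)}\Bigl(\frac{P'_{kl}}{x_k}+O(\eps)\Bigr).
\]
The two quotients are positive and do not involve $x_k$. The leading terms of \eqref{eq:ratio} thus yield the polynomial identities
\[
P'_{ka'}P_{kb}=P'_{kb'}P_{ka},\qquad k\in V.
\]
For $k=a$ this reads $P'_{ab'}=P'_{aa'}\cdot(P_{ab}/x_a)$. So $x_{a'}$ divides $P'_{ab'}$, which means that every shortest path from $a$ to $b'$ in $G'$ passes through $a'$. Consequently $P'_{ab'}=P'_{aa'}P'_{a'b'}/x_{a'}$, and
\[
P_{ab}/x_a=P'_{a'b'}/x_{a'} .
\]
The choice $k=b$ gives $P_{ab}/x_b=P'_{a'b'}/x_{b'}$ in the same way. Hence $x_a/x_b=x_{a'}/x_{b'}$, so $a'=a$ and $b'=b$.

From now on we keep the numbering attached to one sheet. We have just seen that it relabels only unobserved vertices of $G'$.

\smallskip
\noindent{\bf Step 3.} \emph{Recovery of the graph.}
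Let $j\ne a$. Apply Lemma~\ref{lem:cross} to $A$ and to $B$ with the same $x$ and $\eps$, and call the resulting numbers $\zeta_*$ and $\zeta'_*$. Suppose that they differ. Choose a loop winding once about $\zeta_*$ and not about $-\zeta_*$ or $\pm\zeta_*'$. Its lift stays in $Z$ and ends on the sheet with $\pi=(a\,j)$ and $\pi'=\id$. This sheet matches $j$ with $a$, contrary to Step 2.

Thus $\zeta_*=\zeta'_*$ for all small $\eps$. By \eqref{eq:gap}, the distance $d$ from $a$ to $j$ is the same in both graphs, and
\[
\tau_d=\tau'_d,\qquad\tau_{d+1}=\kappa\tau'_{d+1}
\]
as polynomials. Their coefficients are nonnegative, so $\tau_{d+1}=\tau'_{d+1}=0$ if $\kappa=-1$.

The neighbors of $a$ are the vertices with $d=1$. Let $l\ne a,j$. If $\dist(a,l)=d-1$, then $l$ is adjacent to $j$ exactly when $x_l$ occurs in $\tau_d$. If $\dist(a,l)=d$, then $l$ is adjacent to $j$ exactly when $x_l$ occurs in $\tau_{d+1}$. As $j$ varies, this accounts for every edge, so $G'=G$. If $\kappa=-1$, no edge joins two vertices at the same distance from $a$, so $G$ is bipartite.

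\smallskip
\noindent{\bf Step 4.} \emph{Recovery of the potential and the state.}
We now have $B=cAc^{-1}$, where $c\in\T^V$ is constant if $\kappa=1$ and a multiple of $\sigma$ if $\kappa=-1$. Choose $c$ so that its entry at $a$ is $c_a$. Then $\chi_B=\chi_A$, so $w'=w$ on our sheet. Since $Z$ is irreducible, $w'=w$ on all of $Z$. In particular $\kappa W'=W$, that is, $\kappa H'=cHc^{-1}$.

The function $v^\kappa-cu$ solves the Schr\"odinger equation for $\kappa H'$ and vanishes at $a$ for all $t$. The eigenvalues are simple and no eigenvector vanishes at $a$, so $v^\kappa=cu$. Lemma~\ref{lem:gauge} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:three}}

Normalize $\phi_k(1)=1$. Then $\phi_k=\Pi_k\delta_1/(\Pi_k)_{11}$ is a rational function of $(W,\lambda)$, so Proposition~\ref{prop:transfer}(1) also applies to relations involving the eigenvectors. Write $u_0=\sum_{k\in I}\beta_k\phi_k$ with $|I|\ge3$ and all $\beta_k\ne0$, and let $(G',Q',v_0)$ be a partner on $V$.

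\smallskip
\noindent{\bf Step 1.} \emph{All vertices have the same frequencies.}
By Corollary~\ref{cor:irred}, the set $F_j$ of frequencies of $v_j$ is a translate of $\pm\{\lambda_k:k\in I\}$. Its nonzero differences are thus pairwise distinct. Take $\mu\ne\mu'$ in $F_1$, write $\mu-\mu'=\lambda_k-\lambda_l$ with $k,l\in I$, and let $S=\{j:\mu,\mu'\in F_j\}$.

Let $y,y'\in\C^V$ be the coefficients of $e^{-i\mu t}$ and $e^{-i\mu't}$ in $v$. They are eigenvectors of $H'$ for different eigenvalues, hence orthogonal. For $j\in S$, the number $y_j\overline{y'_j}$ is the coefficient of $e^{-i(\mu-\mu')t}$ in $|v_j|^2=|u_j|^2$, and for $j\notin S$ it is zero. Therefore
\[
0=\sum_jy_j\overline{y_j'}=\beta_k\overline{\beta_l}\sum_{j\in S}\phi_k(j)\phi_l(j).
\]
Proposition~\ref{prop:transfer}(4) gives $S=V$. So all the $F_j$ are equal. After adding a constant to $Q'$, we have $v^\kappa=cu$ for one sign $\kappa$ and some $c\in\T^V$.

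\smallskip
\noindent{\bf Step 2.} \emph{The vector $c$ is real up to a phase.}
Put $B=\kappa A'$. For $k\in I$, the vector $c\phi_k$ is an eigenvector of $\kappa H'$ with eigenvalue $\lambda_k$. This means that
\begin{equation}\label{eq:pot}
\kappa W'_j=\lambda_k+\frac{(Bc\phi_k)(j)}{c_j\phi_k(j)},\qquad j\in V.
\end{equation}
For any $k\ne l$, the right-hand sides for $k$ and $l$ agree if and only if $K^{kl}c=0$, where $K^{kl}$ is the real matrix with entries
\[
K^{kl}_{jj}=(\lambda_l-\lambda_k)\phi_k(j)\phi_l(j),\qquad
K^{kl}_{jm}=B_{jm}\bigl(\phi_k(j)\phi_l(m)-\phi_l(j)\phi_k(m)\bigr)\quad(m\ne j).
\]
We claim that deleting the first row and column of $K^{kl}$ leaves an invertible matrix. By Proposition~\ref{prop:transfer}(1), it is enough to check this for one generic potential and one pair $k,l$.

Consider the $n$ rational functions $\mu+(A\psi)_j/\psi_j$ of $(\mu,\psi_2,\ldots,\psi_n)$, with $\psi_1=1$. By the Perron--Frobenius theorem they take every value $W\in\R^V$, so they are algebraically independent. Evaluate them at algebraically independent negative numbers. We obtain a generic potential having an eigenvector $\phi_l=\psi$ that is negative on $V\setminus\{1\}$. Let $\phi_k$ be its positive ground state. The submatrix in question is then a negative diagonal matrix plus a real skew-symmetric one, so it is invertible.

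Taking $k,l\in I$, we see that $c$ spans the kernel of a real matrix. After changing the phase of $v_0$, we may assume that $c\in\{\pm1\}^V$.

\smallskip
\noindent{\bf Step 3.} \emph{The missing modes.}
The relation $K^{kl}c=0$ now has rational coefficients, so it holds for all pairs $k\ne l$. Hence \eqref{eq:pot} holds for every $k$, which says that $\kappa H'=cHc^{-1}$. We conclude by Lemma~\ref{lem:gauge}. \qed

\section{Arbitrary potentials}\label{sec:all}

If the spectrum has resonances, the sums $u_j$ may factor in many ways, and a partner may conjugate different factors at different vertices. We will show that if this happens for a set of states of positive measure, then the two factors can be varied independently. They then produce two large spaces of solutions whose pointwise products are again solutions, which is impossible.

Adding a constant to $Q$, we assume that the lowest eigenvalue of $H$ is $0$. By the Perron--Frobenius theorem it is simple, with a unit eigenvector $\phi$ whose entries $\phi_j$ are positive.

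\subsection{Two lemmas}

For an $n\times n$ matrix $B$ and nonzero $f_1,\ldots,f_n\in\cE(\R)$, consider the identities
\begin{equation}\label{eq:sys}
ic_j\dot f_j+\sum_kB_{jk}c_kf_k=d_jf_j,\qquad j\in V.
\end{equation}
They form a finite linear system in $(c,d)\in\C^V\times\C^V$. If $(c_jf_j)_j$ solves the Schr\"odinger equation for $\diag(w)-B$, then \eqref{eq:sys} holds with $d_j=w_jc_j$.

\begin{lemma}\label{lem:zero}
A solution of \eqref{eq:sys} with $c_jf_j(0)=0$ for all $j$ is zero.
\end{lemma}

\begin{proof}
Suppose $c\ne0$. Among the $j$ with $c_j\ne0$, choose one for which $f_j$ has the smallest order of vanishing $m\ge1$ at $0$. In the $j$-th equation, the first term has order exactly $m-1$ and the others have order at least $m$. This is impossible. So $c=0$, and then $d=0$.
\end{proof}

Let $L=\phi^{-1}H\phi$, that is,
\[
(Lp)_j=\sum_kA_{jk}\frac{\phi_k}{\phi_j}(p_j-p_k).
\]
It is symmetric for the nondegenerate \emph{bilinear} form $(p,q)=\sum_j\phi_j^2p_jq_j$, to which $\perp$ refers below. Its kernel is spanned by the constant vector $\one$, and $\one^\perp$ is the sum of its eigenspaces with positive eigenvalues.

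\begin{lemma}\label{lem:leibniz}
Let $M,N\subset\one^\perp$ be $L$-invariant subspaces with $\dim M+\dim N\ge n-1$. Assume that, with pointwise products,
\begin{equation}\label{eq:leib}
L(pq)=p\,Lq+q\,Lp,\qquad p\in M,\ q\in N.
\end{equation}
Then $M=0$ or $N=0$.
\end{lemma}

\begin{proof}
Pairing \eqref{eq:leib} with $\one$ gives $(p,Lq)=0$. As $LN=N$, we have $M\perp N$. Counting dimensions,
\[
N^\perp=\C\one\oplus M,\qquad M^\perp=\C\one\oplus N.
\]
Let $\lambda_*$ be the largest eigenvalue of $L$. If $N$ contains no eigenvector for $\lambda_*$, then that eigenspace lies in $N^\perp\cap\one^\perp=M$. By symmetry, we may thus assume that $M$ contains such an eigenvector $p$.

If $q\in N$ is an eigenvector with eigenvalue $\mu>0$, then $L(pq)=(\lambda_*+\mu)pq$, which forces $pq=0$. So the set $S$ of vertices at which all elements of $N$ vanish is nonempty. If $j\in S$, then $\delta_j\in N^\perp=\C\one\oplus M$, and \eqref{eq:leib} holds with $\delta_j$ in place of $p$. At a neighbor $k$ of $j$ it reads $0=-q_k\phi_j/\phi_k$. Hence $k\in S$. By connectedness $S=V$, so $N=0$.
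\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

Let $U=\{x\in\C^V:\sum_j\phi_jx_j=1\}$ and $u^x(t)=e^{-itH}x$. For $x\in U$, the sum $u_j^x$ has constant term $\phi_j$, and its other frequencies are positive. The set of states with a nontrivial partner is invariant under nonzero scalars. So it suffices to show that it meets $U$ in a null set. Assume that it does not.

\smallskip
\noindent{\bf Step 1.} \emph{Reduction to one algebraic family of factorizations.}
For $\emptyset\ne S\subsetneq V$, the quantity
\[
\frac{d}{dt}\Big|_{t=0}\sum_{j\in S}|u_j^x|^2=-2\sum_{j\in S,\,k\notin S}A_{jk}\operatorname{Im}(\overline{x_j}x_k)
\]
is nonzero for almost every $x\in U$. We discard the states for which one of these quantities vanishes.

Let $\Omega$ be the $\Q$-span of the spectrum of $H$, and let $v$ be the solution belonging to a partner of $(G,Q,x)$. By Lemma~\ref{lem:factor}, the frequencies of each $v_j$ lie in one coset $\mu_j+\Omega$. Let $S$ be the set of vertices with the same coset as the vertex $1$. Then $\one_Sv$ is a sum of spectral components of $v$, so its norm is constant in time. Hence $S=V$. After adding a constant to $Q'$, all $\mu_j$ lie in $\Omega$. Moving a square root of the unit in Lemma~\ref{lem:factor} from $h$ to $g$, we obtain
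\begin{equation}\label{eq:gh}
u_j^x=g_jh_j,\qquad v_j=g_j\overline{h_j},\qquad g_j,h_j\in\cE(\Lambda),
\end{equation}
for a finite set $\Lambda\subset\Omega$. There are countably many pairs $(G',\Lambda)$. Fix one that arises from nontrivial partners for a non-null set of $x$.

Let $\mathbb P$ be the projective space of $\cE(\Lambda)$, and consider the algebraic set
\[
Y=\bigl\{(x,g,h)\in U\times\mathbb P^V\times\mathbb P^V:\ g_jh_j\text{ is proportional to }u^x_j\text{ for all }j\bigr\}.
\]
Its projection to $U$ has finite fibers. Indeed, $u^x_j$ has finitely many divisors up to units, and only finitely many shifts of a divisor have their frequencies in $\Lambda$. Also, $(g,h)$ determines $x$, because the constant term of $u_j^x$ is known.

Choose an irreducible component $X$ of $Y$ such that the set $X_*\subset X$ of points coming from nontrivial partners via \eqref{eq:gh} has a non-null projection $U_*\subset U$. Then $X\to U$ is dominant and $\dim X=n-1$. Let $\cG,\cH\subset\mathbb P^V$ be the Zariski closures of the other two projections of $X$. They are irreducible projective varieties.

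\smallskip
\noindent{\bf Step 2.} \emph{Separation of the two factors.}
Take $B=A'$ and $f_j=g_j\overline{h_j}$ in \eqref{eq:sys}. The existence of a nonzero solution is expressed by the vanishing of minors. These are polynomials $D(g,\overline h)$ in the coefficients of $g$ and $\overline h$, homogeneous in each $g_j$ and each $\overline{h_j}$, and they vanish on $X_*$.

The singular locus of $X$ projects to a null set. So there is a coordinate ball in the smooth part of $X$ in which $X_*$ is not null and on which $g,h$ have holomorphic representatives $g(z),h(z)$. The real-analytic function $D(g(z),\overline{h(z)})$ then vanishes identically. Its Taylor coefficients in $(z,\overline z)$ are zero, so $D(g(z),\overline{h(z')})=0$ for all $z,z'$ in the ball. The ball is Zariski dense in $X$, and therefore $D(g,\overline h)=0$ on all of $\cG\times\cH$. Lemma~\ref{lem:zero} now gives:
\begin{equation}\label{eq:avoid}
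\text{for every }(g,h)\in\cG\times\cH\text{ there is a }j\text{ with }g_j(0)h_j(0)\ne0.
\end{equation}

\smallskip
\noindent{\bf Step 3.} \emph{The image of $X$ is Zariski dense in $\cG\times\cH$.}
This dimension count is in the spirit of the positivity criterion for multidegrees in \cite{CCLMZ}. Call a rational function on $\cG\times\cH$ a \emph{$j$-function} if it has the form
\[
\frac{\ell_1(g_j)}{g_j(0)}+\frac{\ell_2(h_j)}{h_j(0)}
\]
with linear forms $\ell_1,\ell_2$. The denominators do not vanish at points of $X$ with $x_j\ne0$. As $j$ varies, these functions generate the function field of $\cG\times\cH$.

If $\psi_j$ is a $j$-function for each $j$, then $\psi_1,\ldots,\psi_n$ are algebraically dependent over $\C$. Otherwise the image of $(\psi_1,\ldots,\psi_n)$ would contain a nonempty Zariski open subset of $\C^n$. There would be a sequence of points along which all $|\psi_j|$ tend to infinity, and a limit point would violate \eqref{eq:avoid}.

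Consider the $j$-functions $\gamma_j=i\dot g_j(0)/g_j(0)+i\dot h_j(0)/h_j(0)$. On $X$ they equal $(Hx)_j/x_j$. At $x=\phi$, their differentials on $U$ are $\xi\mapsto(H\xi)_j/\phi_j$, where $\sum\phi_j\xi_j=0$. If all but one of these numbers vanish, then $H\xi=0$, since $\sum\phi_j(H\xi)_j=0$, and so $\xi=0$. Hence any $n-1$ of the $\gamma_j$ are algebraically independent on $X$, and thus on $\cG\times\cH$.

It follows that, for each $a$, every $a$-function is algebraic over $\C(\gamma_j:j\ne a)$. So the function field is algebraic over $\C(\gamma_1,\ldots,\gamma_n)$, which has transcendence degree $n-1$. We conclude that
\begin{equation}\label{eq:dim}
\dim\cG+\dim\cH=n-1 .
\end{equation}
Since $X$ has dimension $n-1$ and injects into $\cG\times\cH$, its image is dense.

\smallskip
\noindent{\bf Step 4.} \emph{One of the factors is a unit.}
Let $\alpha_j$ be the least frequency that occurs in $g_j$ for some $g\in\cG$. On a dense Zariski open set $\cG_0\subset\cG$, all these frequencies occur. For $g\in\cG_0$, let $\tilde g_j$ be the multiple of $e^{i\alpha_jt}g_j$ with constant term $1$. Define $\beta_j$, $\cH_0$ and $\tilde h_j$ similarly.

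At the points of $X$ above $\cG_0\times\cH_0$, comparison of the lowest terms gives $u_j^x=\phi_j\tilde g_j\tilde h_j$. Thus
\begin{equation}\label{eq:prod}
i\partial_t(\tilde g\tilde h)=L(\tilde g\tilde h).
\end{equation}
By Step 3, this holds on all of $\cG_0\times\cH_0$. By bilinearity, it extends to the linear span $Z_g$ of the $\tilde g$ and the linear span $Z_h$ of the $\tilde h$.

Time translations form a connected group of automorphisms of $Y$, so they preserve the component $X$. They therefore preserve $Z_g$ and $Z_h$. Each of these spaces then contains the single-frequency components of its elements, and in particular contains $\one$. By \eqref{eq:prod}, both spaces consist of solutions of $i\dot F=LF$.

Let $M$ be the space of initial values of the elements of $Z_g$ without constant term, and define $N$ likewise from $Z_h$. These are $L$-invariant subspaces of $\one^\perp$, and \eqref{eq:prod} at $t=0$ gives \eqref{eq:leib}. The morphism $g\mapsto\tilde g(0)-\one$ injects $\cG_0$ into $M$, so $\dim M\ge\dim\cG$. Similarly $\dim N\ge\dim\cH$. By \eqref{eq:dim} and Lemma~\ref{lem:leibniz}, $M=0$ or $N=0$.

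If $N=0$, then $h_j$ is a multiple of $e^{-i\beta_jt}$ throughout $X$, and we put $\kappa=1$, $\nu_j=2\beta_j$. If $M=0$, then $g_j$ is a multiple of $e^{-i\alpha_jt}$, and we put $\kappa=-1$, $\nu_j=2\alpha_j$. In both cases, \eqref{eq:gh} shows that each $x\in U_*$ has a nontrivial partner with
\[
v_j^\kappa=c_jf_j^x,\qquad f_j^x=e^{i\nu_jt}u_j^x,\qquad c\in\T^V .
\]
We may assume $c_1=1$. Here $\kappa$ and the $\nu_j$ are fixed, but $c$ and $W'$ may still depend on $x$.

\smallskip
\noindent{\bf Step 5.} \emph{The phases and the potential do not depend on the state.}
The vectors $c$ and $d=\kappa W'c$ solve \eqref{eq:sys} with $B=\kappa A'$ and $f=f^x$. The coefficients of this system are linear in $x$. At $x=\delta_1/\phi_1\in U$, Lemma~\ref{lem:zero} shows that a solution with $c_1=0$ is zero. So some maximal minor $m(x)$ of the columns other than that of $c_1$ is a nonzero polynomial on $U$.

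By Cramer's rule, on $U_*\cap\{m\ne0\}$ the $c_j$ and $d_j$ agree with fixed holomorphic functions on the connected set $U\cap\{m\ne0\}$. On a non-null set, and hence everywhere by real analyticity, $|c_j|=1$ and $d_j/c_j$ is real. So these holomorphic functions are constant.

With $c,d$ constant, \eqref{eq:sys} is linear in $x$ and holds on a set spanning $\C^V$. Thus it holds for all $x\in\C^V$. For fixed $t$, the vector $u^x(t)$ is then arbitrary, and comparing the coefficients of its entries gives
\[
\kappa A'_{jk}c_ke^{i\nu_kt}=A_{jk}c_je^{i\nu_jt}\quad(j\ne k),\qquad\kappa W_j'=W_j-\nu_j .
\]
Since $G$ is connected, all $\nu_j$ have the same value $\nu$, and $\kappa H'=c(H-\nu)c^{-1}$. By Lemma~\ref{lem:gauge} these partners are trivial, a contradiction. \qed

\section{Obstructions}\label{sec:obs}

\subsection{One observed vertex}\label{sec:one}

\begin{proposition}
Let $G$ be connected, $n\ge3$, and let $Q$ be generic with entries sufficiently far apart. For every $u_0$, every vertex $a$ and every connected graph $G'$ on $V$, there is a partner $(G',Q',v_0)$ on $\{a\}$.
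\end{proposition}

\begin{proof}
The spectrum $\lambda$ of $H$ lies in $\cR$. Lemma~\ref{lem:sheets}, applied to $A'$, gives $W'=w^{\id}(\lambda)$ with the same spectrum, and $W'$ is real by uniqueness. The $\lambda_k$ are algebraically independent and algebraic over $\Q(W')$, so $Q'$ is generic. Hence no eigenvector of $H'$ vanishes at $a$, and the coefficients of $v_0$ can be chosen so that $v_a=u_a$.
\end{proof}

\subsection{States with two modes}\label{sec:twomodes}

Let $G$ be connected with $n\ge3$, let $Q$ be generic, and suppose that the vertex $1$ has the vertex $2$ as its only neighbor. Take real eigenvectors $\varphi,\psi$ with eigenvalues $\lambda\ne\mu$, normalized by $\varphi(2)=\psi(2)=1$. Set
\[
u(t)=e^{-i\lambda t}\varphi-e^{-i\mu t}\psi,\qquad v_1=e^{-i(\lambda+\mu)t}\,\overline{u_1},\qquad v_j=u_j\quad(j\ge2).
\]
Then $|v_j|=|u_j|$ for all $j$. Moreover,
\[
e^{-i(\lambda+\mu)t}\,\overline{u_2}=-u_2,\qquad v_1-u_1=-(\varphi(1)+\psi(1))\,u_2 .
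\]
These identities show that $v$ solves the Schr\"odinger equation on $G$ with
\[
W_1'=\lambda+\mu-W_1,\qquad W_2'=W_2-\varphi(1)-\psi(1),\qquad W'_j=W_j\quad(j\ge3).
\]
Case (T1) would require $\lambda+\mu=2W_1$, and (T2) would require $\lambda+\mu=2W_3$. By Proposition~\ref{prop:transfer}(1), either relation would hold for all pairs of distinct eigenvalues, which is impossible. So this partner is nontrivial, even though $v(0)=u(0)$.

\subsection{Unknown weights and magnetic fields}

Theorem~\ref{thm:all} fails if the partner may have arbitrary edge weights. Take $G=K_n$ with $n\ge4$, and $Q=0$. Every solution stays in the span of $\one$ and $u_0$. Choose a real vector $y\ne0$ orthogonal to $\one$, $\operatorname{Re}u_0$ and $\operatorname{Im}u_0$. For small $\eps$, the matrix $\Delta_G+\eps yy^T$ is a weighted Laplacian with the same solution $u(t)$.

The theorem also fails for complex Hermitian matrices, even known ones. Let $H$ have the eigenvectors $(e^{2\pi ijk/n})_j$ with eigenvalues $k=0,\ldots,n-1$. All its off-diagonal entries are nonzero. The solutions are $u_j(t)=p(e^{i(2\pi j/n-t)})$, where $p$ is any polynomial of degree less than $n$. Replacing a factor $z-\rho$ of $p$ by $1-\overline\rho z$ preserves the moduli. So almost every state shares its data with $2^{n-1}-1$ other states, counted up to phase.

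\section{Conclusion and future work}\label{sec:end}

The phaseless evolution of one unknown state typically identifies the operator that drives it. For a generic potential, two observed vertices are enough wherever they are placed, and one is not enough in general.

Our results concern exact data and a known number of vertices. The gap \eqref{eq:gap} is exponentially small in the distance to the observed vertex, which suggests that recovery from two vertices is ill-conditioned for large potentials. It would be useful to know which potentials allow stable recovery, and whether the graph can be computed efficiently. We also do not know how many modes are really needed in Theorem~\ref{thm:two}, or which Hermitian matrices satisfy an analogue of Theorem~\ref{thm:all}.

\end{document}
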